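# The Price of an Unknown Causal Order: Telling Mechanism Changes from Noise Changes in Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system changes regime, its causal coefficients may have changed, or only its noise levels. We determine how much data it takes to tell which when the causal order is unknown. Consider two linear Gaussian structural equation models on $d$ variables, with at most $sd$ edges each and covariance eigenvalues bounded above and below. Either they differ only in noise levels, or they are at Kullback–Leibler distance at least $\gamma$ from every such pair. For large $d$ and $\gamma$ below a constant, the minimax sample size is $d\min\{s,\sqrt d\}/\gamma$ up to logarithmic factors, and it is $\Theta(sd\log d/\gamma)$ when $s\le d^{1/2-\epsilon}$. Detecting the change, or attributing it within a prescribed order, takes only $O(d/\gamma)$ rows. The lower bounds hold even when, in a given order, the regimes differ in their noise levels and in just one known coefficient. A convex program attains the dense rate up to logarithms in polynomial time. It does so also on one stable time series with boundedly many unknown switches, if each regime holds a fixed share of the rows. The same method gives the dense rate for testing whether one variable is an ancestor of another.

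## 1 Introduction

Suppose that the fitted response of river gauge $a$ to gauge $b$ is $1/2$ in winter and $1/3$ in spring. Perhaps the channel between them behaves differently in the two seasons. Perhaps the channel is unchanged, the influence runs from $a$ to $b$, and $b$ is merely noisier in spring. For two Gaussian variables, the two accounts can produce identical data. In a network, the second account fails if reversing the edge would close a directed cycle. The verdict on one coefficient can therefore depend on all the others.

We ask how many observations this verdict takes. The question comes from SEAM (Anonymous, 2027), which separates *detecting* a change from *attributing* it to mechanisms. That paper introduces the gap $\kappa$ between the true regimes and their best explanation by noise levels alone, in any causal order. For fixed dimension, and under conditions on its search, it proves that a mechanism change with $\kappa>0$ is eventually reported. It also observes, for two variables and weak effects, that attribution needs more data than detection. It leaves open what any method can achieve in a large system.

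Earlier work does not settle this. Methods based on noise interventions assume that the coefficients are invariant (Rigobon, 2003; Ghassami et al., 2017; Gamella et al., 2022; Rathod et al., 2026). Invariance tests examine one designated response (Peters et al., 2016; Huang et al., 2024). Difference-graph methods estimate the changed edges under faithfulness-type conditions (Wang et al., 2018; Bystrova & Devijver, 2026). To our knowledge, the dependence on dimension was not known for testing whether *some* causal order makes all coefficients invariant (Appendix B).

**Contributions.** All results are for well-conditioned Gaussian models, large $d$, and gaps below a constant.

- **The rate** (Theorem 1). For unrestricted graphs, an unknown order raises the sample size from $O(d/\gamma)$ to $d^{3/2}/\gamma$, up to logarithms. For sparse graphs, attribution needs as many rows, up to a constant, as suffice to learn both laws to accuracy $\gamma$.
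- **One changed coefficient is already the hardest case** (Theorem 1(iii)). When many noise levels may change, the lower bounds survive being told which coefficient changed and by how much.
- **The gap and an efficient test** (Proposition 2, Theorem 3). The gap $\kappa$ is comparable to the minimum feedback arc set of one matrix. A convex relaxation tests it at nearly the optimal dense rate.
- **Consequences** (Corollary 4, Theorem 5). We treat unknown regime boundaries and lags, and we find the sample size for testing ancestry up to logarithms.

## 2 Problem Setup

**Model.** We observe $n$ independent rows from each regime $r\in\{0,1\}$ of
$$x=B_r^\top x+\varepsilon,\qquad \varepsilon\sim N(0,\Omega_r),\qquad \Sigma_r=(I-B_r)^{-\top}\Omega_r(I-B_r)^{-1}.\tag{1}$$
Here $B_r[i,j]$ is the weight of the edge $i\to j$. Lags and unknown labels are added in Corollary 4.

**Assumption 1.** *(i) Mechanisms.* Each $B_r$ is supported on a directed acyclic graph (DAG), and each $\Omega_r$ is diagonal. The two DAGs may have different orders. *(ii) Conditioning.* The eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in $[1/K,K]$, for a known constant $K\ge7$. *(iii) Sparsity.* Each DAG has at most $sd$ edges, where $1\le s\le d$. The value $s=d$ imposes no restriction.

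**The gap.** For an order $\tau$ of the variables, let $\mathscr H_0(\tau)$ be the set of covariance pairs of the form (1) with $B_0=B_1$ compatible with $\tau$. These are the *scale changes*. Put
$$\kappa_\tau=\inf_{(\Sigma_0',\Sigma_1')\in\mathscr H_0(\tau)}\ \frac12\sum_{r}\mathrm{KL}\big(N(0,\Sigma_r)\,\|\,N(0,\Sigma_r')\big),\qquad \kappa=\min_\tau\kappa_\tau .$$
This is SEAM's gap for regimes of equal size.

**Target.** Fix $\alpha\in(0,1/4]$. A test *attributes at gap $\gamma$* if, for every pair satisfying Assumption 1, it accepts when $\kappa=0$ and rejects when $\kappa\ge\gamma$, each with probability at least $1-\alpha$. Let $n^\star(d,s,\gamma)$ be the least $n$ for which such a test exists.

**Notation.** Constants $c,C>0$ depend only on $K$ and $\alpha$ unless stated otherwise, and may change between lines. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ denote the operator, Frobenius, nuclear and largest-entry norms, and $\circ$ is the entrywise product. For a set $S$ of entries, $F_S$ is the matrix $F$ with all other entries set to zero. An entry $(i,j)$ is *backward* for $\tau$ if $i$ comes after $j$, and $F_\tau$ keeps the backward entries.

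## 3 The Tests

**The matrix.** Let $M=\Sigma_0^{-1}\Sigma_1$. Under a scale change,
$$M=(I-B)\,\Omega_0^{-1}\Omega_1\,(I-B)^{-1},\tag{2}$$
an identity familiar from identification through heteroskedasticity (Rigobon, 2003; Milunovich, 2026). Thus $M$ has no backward entries in the causal order. We measure the failure of this property by
$$\operatorname{fas}(M)=\min_\tau\|M_\tau\|_F^2 .$$
This is the minimum weight of a feedback arc set in the digraph with arc weights $M_{ij}^2$, $i\ne j$.

**The order statistic.** Split each regime's rows in half. Let $\hat M$ and $\hat M'$ be the plug-in estimates of $M$ from the two halves, and put $\hat W=\hat M\circ\hat M'$. Let $X^\tau$ be the indicator matrix of the backward entries of $\tau$. The first test rejects for large values of
$$T=\min_\tau\,\langle \hat W,X^\tau\rangle .$$

**The sparse statistic.** In each regime, fit every DAG with at most $sd$ edges by least squares on the first half. Let $\check\Sigma_r$ be the fitted covariance that is closest, in Frobenius norm, to the sample covariance of the second half. The second test rejects for large values of $\operatorname{fas}(\check\Sigma_0^{-1}\check\Sigma_1)$.

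**The convex statistic.** Let $\mathcal P$ be the polytope of matrices $X\in[0,1]^{d\times d}$ with zero diagonal, $X_{ij}+X_{ji}=1$ for $i\neq j$, and $X_{ik}\le X_{ij}+X_{jk}$. It contains every $X^\tau$. With $\delta=C\sqrt{d\log d}/n$, put
$$T_{\rm cvx}=\min_{X\in\mathcal P}\ \langle\hat W,X\rangle+\delta\|X\|_* .\tag{3}$$
The third test rejects when $T_{\rm cvx}>3\delta d\log_2d$. The penalty keeps fractional solutions from fitting the noise in $\hat W$.

## 4 Theory

Theorem 1 gives the sample size. Proposition 2 identifies the structure behind it, and Theorem 3 addresses computation. Appendix A contains the proofs. Throughout, $d\ge d_0$ and $0<\gamma\le\gamma_0$, where $d_0$ and $\gamma_0\le 1$ depend only on $K$ and $\alpha$.

**Theorem 1 (Sample size of attribution).** *Let Assumption 1 hold.*

*(i) All sparsities. For $1\le s\le d$,*
$$\frac{c\,d\min\{s,\sqrt d\}}{\gamma\,\log^{3/2}d}\ \le\ n^\star(d,s,\gamma)\ \le\ \frac{C\,d\min\{s\log d,\sqrt d\}}{\gamma}.$$

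*(ii) Sparse graphs. For each $\epsilon\in(0,1/2)$ there are $c_\epsilon>0$ and $d_\epsilon$ such that, for $d\ge d_\epsilon$ and $s\le d^{1/2-\epsilon}$,*
$$c_\epsilon\,sd\log d/\gamma\ \le\ n^\star(d,s,\gamma)\ \le\ C\,sd\log d/\gamma .$$

*(iii) One changed coefficient. Both lower bounds remain true under the following promise. The regimes have a representation (1) in one given order, with given $\Omega_0$ and $\Omega_1$, in which $B_0$ and $B_1$ agree except in one given entry. That entry is $1/2$ in regime 0 and $1/3$ in regime 1.*

*(iv) Prescribed order, and detection. For any given $\tau$, $Cd/\gamma$ rows suffice to tell $\kappa_\tau=0$ from $\kappa_\tau\ge\gamma$. They also suffice to tell $\Sigma_0=\Sigma_1$ from $\kappa\ge\gamma$.*

Part (iv) is the usual rate for covariance tests (Li & Chen, 2012; Cai & Ma, 2013) and serves as the benchmark. In part (iii), the analyst knows that a coefficient changed in the given order and must decide only whether another order explains it away. In our construction this depends on whether a second directed route joins the endpoints of the changed edge. The route consists of many weak edges arranged in layers. It carries enough weight to make $\kappa$ large, but the information about where it leads decays from layer to layer.

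**Proposition 2 (The gap is a feedback arc set).** *Under Assumption 1(ii), every order satisfies*
$$\min\{1,c\|M_\tau\|_F^2\}\le\kappa_\tau\le C\|M_\tau\|_F^2 .$$
*Hence $\min\{1,c\operatorname{fas}(M)\}\le\kappa\le C\operatorname{fas}(M)$, and $\kappa=0$ exactly when the off-diagonal support of $M$ is acyclic.*

For a two-variable reversal with effect $\beta$ and unit noise, the off-diagonal entries of $M$ are $\pm\beta^3$. This recovers the order $\kappa=\Theta(\beta^6)$ found by Anonymous (2027).

**Theorem 3 (Polynomial time).** *Under Assumption 1(i)–(ii), the test based on (3) runs in polynomial time and attributes at gap $\gamma$ whenever $n\ge Cd^{3/2}\log^3d/\gamma$.*

For one series $x_1,\dots,x_N$, add a term $A_r^\top u_t$ to (1), where $u_t=(x_{t-1},\dots,x_{t-p})$ and $p\le K$. A scale change now also has $A_0=A_1$. The gap is defined as before from the conditional laws of $x_t$ given $u_t$, averaged over each regime's stationary law of $u_t$. Call the series *stable* if three conditions hold: each regime's companion matrix $\Xi_r$ satisfies $\|\Xi_r^k\|\le Ke^{-k/K}$ for all $k$; each stationary covariance $\Gamma_r$ of $u_t$ has eigenvalues in $[1/K,K]$; and $\mathbb E\|u_1\|^2\le Kdp$.

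**Corollary 4 (One series with unknown boundaries).** *Let Assumption 1 hold. Let the labels be deterministic and unknown, with at most $J$ switches and at least $\pi N$ rows in each regime, where $0<\pi<1/2$. Constants may also depend on $J$ and $\pi$.*

*(a) Without lags, Theorem 1(i)–(ii) and Theorem 3 hold with the series length in place of the sample size.*

*(b) For a stable series with lags, a polynomial-time test tells a scale change from a gap of at least $\gamma$ whenever $N/\log N\ge Cd^{3/2}\log^3d/\gamma$. The lower bounds of Theorem 1 still apply.*

The construction also bears on a question about a single regime: is $b$ a cause of $a$? Let $\operatorname{cut}(B)$ be the minimum of $\sum_{i\notin P,\,j\in P}B_{ij}^2$ over sets $P$ with $a\in P$ and $b\notin P$. It vanishes exactly when $b$ is not an ancestor of $a$.

**Theorem 5 (Testing ancestry).** *Consider one regime satisfying Assumption 1(i)–(ii), with a known causal order that begins with $b$ and ends with $a$. The least number of rows needed to tell $\operatorname{cut}(B)=0$ from $\operatorname{cut}(B)\ge\gamma$, with both errors at most $\alpha$, lies between $cd^{3/2}/(\gamma\log^{3/2}d)$ and $Cd^{3/2}/\gamma$.*

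## 5 Limitations and Conclusion

**Limitations.** For unrestricted graphs, our bounds differ by a factor $\log^{3/2}d$. The test that attains the sparse rate takes exponential time, and we do not know an efficient one. The upper bounds use Gaussian noise and a known conditioning bound. The lower bounds use many weak edges and many changed variances, so assumptions that exclude either could give better rates. The constants are not optimized, and the rates give no numerical guidance for small systems.

**Conclusion.** In large linear Gaussian systems, attributing a change is harder than detecting it, even when the gap is held fixed. The extra cost comes from ruling out every other causal order. For sparse graphs that cost equals, up to a constant, the number of rows that suffices to learn both regimes, and it is incurred even when only one coefficient is in question.

## References

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 2020.

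Anonymous. SEAM: Recovering causal reversals across recurring regimes. Under review at ICLR, 2027.

S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. In *STOC*, 2021.

M. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 20, 2002.

D. Bystrova and E. Devijver. Constraint-based difference graph discovery in a linear setting, 2026. arXiv:2606.13947.

T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19, 2013.

A. Czumaj, P. Peng, and Y. Wang. Near-linear lower bounds for testing directed acyclicity, 2026. arXiv:2611.04901.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20, 1998.

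W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. *Journal of Combinatorial Theory B*, 35, 1983.

J. Gamella, A. Taeb, C. Heinze-Deml, and P. Bühlmann. Characterization and greedy learning of Gaussian structural causal models under unknown interventions, 2022. arXiv:2211.14897.

A. Gangrade, B. Nazer, and V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models, 2017. arXiv:1710.10366.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. In *AISTATS*, 2022.

A. Ghassami, S. Salehkaleybar, N. Kiyavash, and K. Zhang. Learning causal structures using regression invariance. In *NeurIPS*, 2017.

Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold, 2025. arXiv:2502.04632.

S. Huang, J. Peters, and N. Pfister. Causal change point detection and localization, 2024. arXiv:2403.12677.

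J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40, 2012.

G. Milunovich. Identification through heteroskedasticity in one lemma, 2026. arXiv:2610.41361.

M. Neykov, J. Lu, and H. Liu. Combinatorial inference for graphical models. *Annals of Statistics*, 47, 2019.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction. *Journal of the Royal Statistical Society B*, 78, 2016.

Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs, 2018. arXiv:1806.04195.

A. Rathod, S. Belsare, S. K. Nautiyal, D. Laad, and P. Kumaraguru. Sample complexity of causal identification with temporal heterogeneity, 2026. arXiv:2602.06899.

R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 2003.

P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15, 1995.

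P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*, 2011.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wang, C. Squires, A. Belyaeva, and C. Uhler. Direct estimation of differences in causal graphs. In *NeurIPS*, 2018.

## A Proofs

We use three standard Gaussian facts (Davidson & Szarek, 2001; Vershynin, 2018).

- **(G1)** An $\ell$-Lipschitz real function of a standard Gaussian vector has variance at most $\ell^2$. It exceeds its mean by $\ell\sqrt{2x}$ with probability at most $e^{-x}$.
- **(G2)** For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie between $\sqrt n-\sqrt k-u$ and $\sqrt n+\sqrt k+u$. Each bound fails with probability at most $e^{-u^2/2}$.
- **(G3)** Let $\hat\Sigma$ be the sample covariance of $n$ rows from $N(0,\Sigma)$ with $\|\Sigma\|\le K$. For fixed $F$ and $0<x\le n$, we have $|\langle F,\hat\Sigma-\Sigma\rangle|\le C\|F\|_F\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

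In A.2–A.4, $n$ is the size of a half sample, which changes only constants. There, "with high probability" means with failure probability at most $\alpha/10$, achieved by enlarging $C$.

### A.1 Proof of Proposition 2

The divergence of $N(0,\Sigma)$ from $N(0,\Sigma')$ is $\frac12\sum_i(\nu_i-1-\log\nu_i)$, where the $\nu_i$ are the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. If the spectra of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$, it is therefore comparable to $\|\Sigma-\Sigma'\|_F^2$, with constants independent of $d$.

*Lower bound.* Suppose that a pair in $\mathscr H_0(\tau)$ has average divergence $k<1$. Then all the $\nu_i$ lie in a fixed compact subset of $(0,\infty)$, and so do the eigenvalues of each $\Sigma_r'$. For $M'=\Sigma_0'^{-1}\Sigma_1'$ this gives
$$\|M-M'\|_F^2\le C\sum_r\|\Sigma_r-\Sigma_r'\|_F^2\le Ck.$$
By (2), $M'_\tau=0$, so $\|M_\tau\|_F^2\le Ck$.

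*Upper bound.* List the variables in the order $\tau$. Write $\Sigma_r=R_r^\top R_r$, with $R_r$ upper triangular with positive diagonal. The matrix $H=R_1R_0^{-1}$ is upper triangular with singular values in $[1/K,K]$, so its diagonal part $D$ has entries in that interval. Moreover,
$$H^\top=R_0MR_1^{-1}.$$
Since $R_0(M-M_\tau)R_1^{-1}$ is upper triangular, $H^\top$ and $R_0M_\tau R_1^{-1}$ have the same strictly lower part. Hence $\|H-D\|_F\le K\|M_\tau\|_F$.

The pair $(\Sigma_0,R_0^\top D^2R_0)$ belongs to $\mathscr H_0(\tau)$, has spectra in $[K^{-3},K^3]$, and satisfies
$$\|\Sigma_1-R_0^\top D^2R_0\|_F=\|R_0^\top(H^\top H-D^2)R_0\|_F\le2K^3\|M_\tau\|_F .\tag{4}$$
So $\kappa_\tau\le C\|M_\tau\|_F^2$. □

### A.2 Concentration of the plug-in matrix

Call a random matrix *regular* if it is a $(C/\sqrt n)$-Lipschitz function of a standard Gaussian vector, with respect to the Frobenius norm. Let $E$ be regular and centered. By (G1), each entry has variance at most $C/n$, and for fixed $F$ and $S$,
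$$\Pr\Big(|\langle F,E\rangle|>C\|F\|_F\sqrt{x/n}\Big)\le2e^{-x},\qquad \Pr\Big(\|E_S\|_F>C\sqrt{(|S|+x)/n}\Big)\le e^{-x}.\tag{5}$$

**Lemma 6.** *Let $n\ge16d$. Outside an event of probability at most $4e^{-n/32}$, $\hat M$ equals a regular matrix with mean $\bar M=\rho M$, where $\rho\in[1/9,9]$ depends only on $n$ and $d$.*

*Proof.* Write $\hat\Sigma_r=R_r^\top G_rR_r$, where $G_r=Z_r^\top Z_r/n$ and $Z_r$ is standard Gaussian. Let $\tilde G_r$ be $G_r$ with its eigenvalues clipped to $[1/4,9/4]$. By (G2) with $u=\sqrt n/4$, clipping changes neither matrix outside the stated event.

To obtain $\tilde G_r$, project $Z_r/\sqrt n$ onto the operator-norm ball of radius $3/2$, form the Gram matrix, and project onto $\{G\succeq I/4\}$. Both projections are onto convex sets, and the middle map is 3-Lipschitz on the ball. So $\tilde G_r$ is regular. Inversion and multiplication are Lipschitz on matrices with these spectra, so
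$$R_0^{-1}\tilde G_0^{-1}R_0^{-\top}R_1^\top\tilde G_1R_1$$
is regular too. By orthogonal invariance, $\mathbb E\tilde G_0^{-1}$ and $\mathbb E\tilde G_1$ are multiples of $I$. Independence gives the mean. □

From now on we replace $\hat M$ and $\hat M'$ by these regular versions.

**Lemma 7.** *Let $E,E'$ be independent, centered and regular, and let $F$ be fixed. Let $\mathcal S$ be a family of at most $e^x$ sets, each of at most $k$ entries. With probability at least $1-7e^{-x}$, every $S\in\mathcal S$ satisfies*
$$|\langle F_S,E+E'\rangle|\le\tfrac12\|F_S\|_F^2+\frac{Cx}n,\qquad |\langle E_S,E'\rangle|\le \frac{C(\sqrt{kx}+x)}{n}.$$

*Proof.* Apply (5) with $2x$ in place of $x$ to $\langle F_S,E\rangle$, to $\langle F_S,E'\rangle$, to $\|E_S\|_F$ and, conditionally on $E$, to $\langle E_S,E'\rangle$. Take a union bound over $\mathcal S$, and use $uv\le(u^2+v^2)/2$ for the first claim. □

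### A.3 Upper bounds in Theorem 1

Write $\hat M=\bar M+E$ and $\hat M'=\bar M+E'$, so that
$$\langle\hat W,X^\tau\rangle=\|\bar M_\tau\|_F^2+\langle\bar M_\tau,E+E'\rangle+\langle E_\tau,E'\rangle.\tag{6}$$

*Part (iv).* Apply Lemma 7 to a single set, with $x$ a large constant and $k=d^2$. With high probability, (6) differs from $\|\bar M_\tau\|_F^2$ by at most $\frac12\|\bar M_\tau\|_F^2+Cd/n$. By Proposition 2, $\|\bar M_\tau\|_F^2$ is zero when $\kappa_\tau=0$ and at least $c\gamma$ when $\kappa_\tau\ge\gamma$. So $n\ge Cd/\gamma$ suffices.

For detection, apply the same argument to all entries of $R_1^\top\tilde G_1R_1-R_0^\top\tilde G_0R_0$. This matrix is regular, and its mean is $\Sigma_1-\Sigma_0$ times a scalar in $[1/4,9/4]$. Also $\kappa\le C\|\Sigma_1-\Sigma_0\|_F^2$, because $(\Sigma_0,\Sigma_0)$ is a scale change.

*The bound $d^{3/2}/\gamma$.* Give the variable in position $i\in\{0,\dots,d-1\}$ of $\tau$ the binary expansion of $i/d$. For $1\le j\le\lceil\log_2d\rceil$, let $S_j(\tau)$ be the set of backward entries whose two expansions first differ in digit $j$. These sets partition the backward entries.

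The set $S_j(\tau)$ is a union of at most $2^{j-1}$ rectangles, with sides of at most $d2^{-j}+1\le3d2^{-j}$ variables. So $|S_j(\tau)|\le5d^22^{-j}$. It is determined by the first $j$ digits of each variable, so it takes at most $2^{jd}$ values as $\tau$ varies. The second bound of Lemma 7, with $x=Cjd$ at level $j$, gives with high probability
$$\max_\tau|\langle E_\tau,E'\rangle|\le\frac Cn\sum_j\Big(\sqrt{j2^{-j}d^3}+jd\Big)\le\frac{Cd^{3/2}}n .$$
The first bound of Lemma 7, with $x=Cd\log d$, controls the middle term of (6) for all $\tau$ at once. Hence $T\le Cd^{3/2}/n$ when $\kappa=0$, and $T\ge c\gamma-Cd^{3/2}/n$ when $\kappa\ge\gamma$. These ranges are disjoint once $n\ge Cd^{3/2}/\gamma$.

The same partition bounds a nuclear norm. An all-ones rectangle with sides $u$ and $v$ has nuclear norm $\sqrt{uv}\le(u+v)/2$. The sides of the rectangles at one level are pairwise disjoint sets of variables, so each level contributes at most $d/2$. Therefore
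$$\|X^\tau\|_*\le d\log_2d.\tag{7}$$

*The bound $sd\log d/\gamma$.* Let $n\ge Csd\log d/\gamma$, fix a regime and drop its index. For each DAG $G$ with at most $sd$ edges, let $\hat\Sigma_G$ be given by (1) at the least-squares coefficients and unbiased residual variances. There are at most $d^{2sd}$ such DAGs.

For the true DAG $G^\star$, with parent sets $P_j$, the standard Gaussian regression formulas give
$$\mathbb E\|\hat B-B\|_F^2=\sum_j\frac{\Omega_{jj}\operatorname{tr}\big((\Sigma_{P_jP_j})^{-1}\big)}{n-|P_j|-1},\qquad \mathbb E\|\hat\Omega-\Omega\|_F^2=\sum_j\frac{2\Omega_{jj}^2}{n-|P_j|}.$$
The $\Omega_{jj}$ are conditional variances, so they lie in $[1/K,K]$, and both sums are at most $Csd/n$. The singular values of $I-B$ also lie in $[1/K,K]$, so (1) is Lipschitz in a neighborhood of $(B,\Omega)$ of constant radius. By Markov's inequality, $v=\|\hat\Sigma_{G^\star}-\Sigma\|_F$ satisfies $v^2\le Csd/n$ with high probability.

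Let $\hat\Sigma'$ be the sample covariance of the second half, and put $u=\|\check\Sigma-\Sigma\|_F$. The definition of $\check\Sigma$, followed by (G3) and a union bound over the candidates, gives
$$u^2\le v^2+2\langle\hat\Sigma'-\Sigma,\check\Sigma-\hat\Sigma_{G^\star}\rangle\le v^2+C(u+v)\sqrt{sd\log d/n}.$$
So $u^2\le Csd\log d/n$ in both regimes, and $\|\check\Sigma_0^{-1}\check\Sigma_1-M\|_F^2\le Csd\log d/n$. The function $\sqrt{\operatorname{fas}}$ is 1-Lipschitz, and Proposition 2 completes the proof. □

### A.4 Proof of Theorem 3

We use the following theorem of Even et al. (1998), which builds on Seymour (1995). *Let $W\ge0$ be arc weights on $d$ vertices, and let $X\ge0$ have sum at least 1 along every directed cycle. Then some feedback arc set has weight at most $C\log d\log\log d\cdot\langle W,X\rangle$.* Every $X\in\mathcal P$ qualifies: by the triangle inequalities, its sum along a cycle $i_1,\dots,i_k$ is at least $X_{i_1i_k}+X_{i_ki_1}=1$.

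*Step 1: entrywise products.* For unit vectors $u,v$, we have $u^\top(F\circ E)v=\langle F\circ uv^\top,E\rangle$ and $\|F\circ uv^\top\|_F\le\|F\|_{\max}$. Apply (5) to all pairs from a $1/4$-net of the sphere with at most $9^d$ points. For $F$ independent of $E$, this gives with high probability
$$\|F\circ E\|\le C\|F\|_{\max}\sqrt{d/n}.\tag{8}$$

*Step 2: a decomposition of $\hat W$.* By (5), with high probability $\|E\|_{\max}$ and $\|E'\|_{\max}$ are at most $\xi=C\sqrt{\log d/n}$. Let $S=\{(i,j):|\bar M_{ij}|\le2\xi\}$, a deterministic set. Define $W$ to equal $\bar M\circ\bar M$ on $S$ and $\hat W$ elsewhere. Then $W\ge\frac14\bar M\circ\bar M$ entrywise, and $W$ vanishes wherever $M$ does. Also
$$\hat W-W=\bar M_S\circ E+(\bar M+E)_S\circ E' .$$
By (8), $\|\hat W-W\|\le C\xi\sqrt{d/n}$. We choose the constant in $\delta$ so that this is at most $\delta$. Thus $|\langle\hat W-W,X\rangle|\le\delta\|X\|_*$ for every $X$.

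*Step 3: separation.* If $\kappa=0$, choose $\tau$ with $M_\tau=0$. By (7), $T_{\rm cvx}\le2\delta d\log_2d$. If $\kappa\ge\gamma$, then
$$T_{\rm cvx}\ge\frac14\min_{X\in\mathcal P}\langle\bar M\circ\bar M,X\rangle\ge\frac{c\operatorname{fas}(M)}{\log d\log\log d}\ge\frac{c\gamma}{\log d\log\log d}.$$
This is at least $4\delta d\log_2d$ when $n\ge Cd^{3/2}\log^3d/\gamma$.

It therefore suffices to solve (3) to additive error $\delta$. The objective is convex and Lipschitz, and $\mathcal P$ has $O(d^3)$ constraints, so the ellipsoid method does this in polynomial time. □

### A.5 The hard instances

Let $m$ be a multiple of 8, let $L\ge2$ be an integer, and let $2000\le g\le m$. Let $c_0\le1$ be the lower constant in Proposition 2, and put
$$C_1=\frac{256}{c_0},\qquad\gamma_0=\frac1{128C_1},\qquad q=\frac gm,\qquad\beta^2=\frac{C_1\gamma}{mg},\qquad w=\frac1{4\sqrt m}.$$

**Variables and signs.** The variables are $b$, layers $V_0,\dots,V_L$ of $2m$ variables each, and $a$. Any remaining variables are isolated and standard Gaussian in both regimes. Fix halves $V_0^+\subset V_0$ and $V_L^+\subset V_L$.

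Given $\theta\in\{\pm1\}$, assign signs as follows. Set $\sigma_v=1$ on $V_0^+$ and $\sigma_v=-1$ on the rest of $V_0$. Set $\sigma_v=\theta$ on $V_L^+$ and $\sigma_v=-\theta$ on the rest of $V_L$. In the other layers, draw the signs independently and uniformly. Write $U_l$ for the set of positive variables in $V_l$.

**Edges.** The matrix $B$ has edges of weight $w$ from $b$ to every variable of $V_0^+$, and from every variable of $V_L^+$ to $a$. For $u\in V_{l-1}$ and $v\in V_l$ with $\sigma_u=\sigma_v$, it has an edge $u\to v$ of weight $\beta$ with probability $q$, independently. It has no other edges. The layers thus carry two disjoint strands, and $\theta$ decides whether the strand that leaves $b$ is the one that enters $a$.

**The two laws.** Let $x=B^\top x+e$, where $e_v=\zeta_v$ for $v\ne b$ and $e_b=\zeta_a+\zeta_b$. The $\zeta_v$ are independent centered Gaussians, with variance 1 in regime 0 and $\lambda_v$ in regime 1. We take $\lambda_v=2$ for $v=b$ and on odd layers, and $\lambda_v=1$ otherwise.

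**A typical draw.** Let $\mathcal G$ be the event that the following hold for every $l$:

1. at most $8mg$ edges join $V_{l-1}$ to $V_l$;
2. $|U_l|\ge m/2$;
3. any subsets of $U_{l-1}$ and $U_l$ of size $m/8$ each are joined by at least $mg/128$ edges.

By Chernoff bounds, for each $l$ these fail with probability at most $e^{-4mg/3}$, $e^{-m/8}$ and $2^{4m}e^{-mg/512}\le e^{-m}$, respectively. So $\Pr(\mathcal G^c)\le3Le^{-m/8}$ for either value of $\theta$.

**Lemma 8.** *On $\mathcal G$, the pair satisfies Assumption 1(i)–(ii), with at most $9Lmg$ edges in each regime, and it satisfies the promise of Theorem 1(iii). If $\theta=-1$, then $\kappa=0$. If $\theta=1$, then $\kappa>\gamma$.*

*Proof. The promise.* In regime $r$, we have $x_b=e_b$, $\operatorname{Var}(e_b)=2+r$ and $\operatorname{Cov}(e_a,e_b)=1$. So $e_a$ equals $x_b/(2+r)$ plus independent noise of variance $(1+r)/(2+r)$. This is a representation (1) in the order $b,V_0,\dots,V_L,a$, with known noise variances. Its edges are those of $B$ together with $b\to a$, of weight $1/(2+r)$. There are at most $8Lmg+2m+1\le 9Lmg$ of them.

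*Conditioning.* The nonzero blocks of $B$ occupy disjoint rows and disjoint columns, so $\|B\|\le\max\{w\sqrt m,\sqrt{8mg\beta^2}\}=1/4$. Put $A=I-B$ and let $\Psi_r$ be the covariance of $e$, so that $\Sigma_r=A^{-\top}\Psi_rA^{-1}$. The matrix $\Psi_r$ is diagonal except for the block $\begin{pmatrix}1&1\\1&2+r\end{pmatrix}$ on $(a,b)$, so its eigenvalues lie in $[0.38,3.42]$. Those of $\Sigma_r$ therefore lie in $[0.24,6.1]$.

*The case $\theta=-1$.* Keep the equations $x_v=(B^\top x)_v+\zeta_v$ for $v\ne b$, and write the remaining one as
$$x_b=x_a-w\sum_{u\in V_L^+}x_u+\zeta_b .$$
The noises are independent, and no coefficient depends on the regime. All variables of $V_L^+$ are negative. The system is therefore acyclic in the following order: the negative variables by layer, then $a$, then $b$, then the positive variables by layer. So $\kappa=0$.

*A cut bound.* Let $\theta=1$, so that $U_0=V_0^+$ and $U_L=V_L^+$. We claim that
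$$b\notin P\ \text{ and }\ |P\cap U_L|\ge m/8\quad\Longrightarrow\quad\sum_{u\notin P,\ v\in P\setminus\{a\}}B_{uv}^2\ \ge\ \frac{C_1\gamma}{128}.\tag{9}$$
Suppose that the sum is smaller than $C_1\gamma/128=\beta^2mg/128$. If $|P\cap U_l|\ge m/8$, then property 3 forces $|U_{l-1}\setminus P|<m/8$, and property 2 gives $|P\cap U_{l-1}|\ge m/8$. By induction, $|P\cap U_0|\ge m/8$. The edges from $b$ then contribute at least $mw^2/8=1/128\ge C_1\gamma/128$, a contradiction.

*The case $\theta=1$.* Let $\Lambda=\operatorname{diag}(\lambda_v)$, and let $\mathbf 1_v$ denote a coordinate vector. Direct multiplication gives $\Psi_0^{-1}\Psi_1=\Lambda-\mathbf 1_a\mathbf 1_b^\top$. Hence
$$M=A\Psi_0^{-1}\Psi_1A^{-1}=\Lambda+(\Lambda B-B\Lambda)(I+B+B^2+\cdots)-(A\mathbf 1_a)(\mathbf 1_b^\top A^{-1}).$$
The last term is supported on the rows in $V_L^+\cup\{a\}$, and each factor $B$ advances exactly one layer. Therefore
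$$M_{uv}=(\lambda_u-\lambda_v)B_{uv}=\pm B_{uv}\ \text{ for every edge } u\to v \text{ of } B \text{ with } v\ne a,\qquad M_{ub}=w\ \text{ for } u\in U_L.$$

Fix an order $\tau$, and let $P$ be the set of variables before $b$. If $|P\cap U_L|\ge m/8$, every term in (9) is backward, so $\|M_\tau\|_F^2\ge C_1\gamma/128$. Otherwise at least $m/8$ of the entries $M_{ub}=w$ are backward, and the same bound holds. Proposition 2 gives $\kappa\ge\min\{1,2\gamma\}>\gamma$. □

### A.6 Lower bounds in Theorem 1

Fix $\mu\ge1$, and put $h=\mu^2/\beta^2$ and $n=\lfloor h/126\rfloor$. Since $C_1\gamma\le1/128$, we have $h\ge128mg$, and so $n\ge2m$. For each pair $u\in V_{l-1}$, $v\in V_l$, define an auxiliary observation
$$O_{uv}=\sqrt h\,B_{uv}+\xi_{uv},$$
with independent standard Gaussian $\xi_{uv}$. We show that $O$ can simulate the data, and that $O$ says almost nothing about $\theta$.

**Lemma 9 (Simulation).** *There is a randomized map of $O$, not depending on $\theta$, $\sigma$ or $B$, with the following property. Conditionally on any draw in $\mathcal G$, its output is within total variation $2Le^{-m}$ of $n$ rows from each regime.*

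*Proof.* Use the representation in the order $b,V_0,\dots,V_L,a$. The joint law of $x_b$ and $x_{V_0}$ is known, and so is the law of $x_a$ given the other variables. It remains to generate each layer $l\ge1$ from its predecessor.

Stack the $2n$ rows, and divide each by the noise standard deviation of layer $l$ in its regime. The equations of the layer become $Y_l=D_lB_l+Z_l$. Here $D_l$ is the rescaled $2n\times2m$ data matrix of layer $l-1$, $B_l$ is the relevant block of $B$, and $Z_l$ is standard Gaussian. Let $O_l$ be the corresponding block of $O$. If $\|D_l\|^2\le h$, output
$$Y_l=h^{-1/2}D_lO_l+(I-D_lD_l^\top/h)^{1/2}Z_l'$$
with a fresh standard Gaussian $Z_l'$. Otherwise output zero.

Given $B$ and the earlier layers, the noise in $O_l$ is still standard Gaussian. So when $\|D_l\|^2\le h$, the columns of $Y_l-D_lB_l$ are independent $N(0,I)$, as required. The simulated and true data can thus be coupled to agree unless the true data have $\|D_l\|^2>h$ for some $l$.

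True rows have covariance of norm at most 7, and the rescaling divides by numbers at least 1. By (G2) with $u=\sqrt n$, we have $\|D_l\|^2\le2\cdot7\cdot9n\le h$, except with probability $2e^{-n/2}\le2e^{-m}$. □

The next lemma applies the erasure comparison of Polyanskiy & Wu (2018); see also Abbe & Boix-Adserà (2020). We include the short argument.

**Lemma 10 (Information decays across the layers).** *Let $\eta=q^2(e^{\mu^2}-1)\le1$. The laws of $O$ under $\theta=1$ and $\theta=-1$, averaged over signs and edges, are within total variation $2\sqrt{m(4m\eta)^L}$.*

*Proof.* Let $\theta$ be uniform. Given the signs, the $O_{uv}$ are independent. The density of $O_{uv}$ depends only on $S_{uv}=\sigma_u\sigma_v$. It is the standard Gaussian density $f_-$ if $S_{uv}=-1$, and $f_+=(1-q)f_-+qf_-(\cdot-\mu)$ otherwise. Note that $\int(f_+-f_-)^2/f_-=\eta$.

*One pair.* When $\Pr(S_{uv}=1)=z$, let $\phi(z)$ be the mutual information $I(S_{uv};O_{uv})$, and let $H(z)$ be the entropy of $S_{uv}$. Then
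$$-\phi''(z)=\int\frac{(f_+-f_-)^2}{zf_++(1-z)f_-}\le\frac{\eta}{1-z}\le-\eta H''(z).$$
So $\eta H-\phi$ is concave. Consider any joint law of $(\theta,S_{uv})$ for which $\theta\to S_{uv}\to O_{uv}$ is a Markov chain with this channel, and put $z_\theta=\Pr(S_{uv}=1\mid\theta)$. Jensen's inequality gives
$$I(\theta;O_{uv})=\phi(z)-\mathbb E\phi(z_\theta)\le\eta\,\big(H(z)-\mathbb EH(z_\theta)\big)=\eta\,I(\theta;S_{uv}).\tag{10}$$

*All pairs.* Declare each pair *open* with probability $\eta$, independently of everything else. Let $\tilde O_{uv}$ reveal $S_{uv}$ if the pair is open, and be an erasure symbol otherwise. Replace the $O_{uv}$ by the $\tilde O_{uv}$ one at a time. At each step, let $Q$ denote the current outputs of all other pairs. Inequality (10) applies conditionally on $Q$, so
$$I(\theta;O_{uv}\mid Q)\le\eta\,I(\theta;S_{uv}\mid Q)=I(\theta;\tilde O_{uv}\mid Q).$$
By the chain rule, no replacement decreases the total information. Hence $I(\theta;O)\le I(\theta;\tilde O)$.

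*Percolation.* Fix the set of open pairs, and suppose that no undirected open path joins $V_0$ to $V_L$. Flip all signs in the open components that meet $V_L$. This changes $\theta$ to $-\theta$, fixes the signs of $V_0$, and preserves both the law of the interior signs and every revealed product. For such a set, $\tilde O$ is therefore independent of $\theta$.

An open path from $V_0$ to $V_L$ yields a self-avoiding open path of length $L$ that starts in $V_0$. Each variable belongs to at most $4m$ pairs, so such a path exists with probability at most $2m(4m\eta)^L$. Hence $I(\theta;O)\le2m(4m\eta)^L\log2$. By Pinsker's inequality, the total variation is at most $\sqrt{2I(\theta;O)}$. □

*Proof of the lower bounds.* Suppose that the parameters satisfy
$$2m(L+1)+2\le d,\qquad 9Lmg\le sd,\qquad Le^{-m/8}\to0,\qquad m\big(4g^2e^{\mu^2}/m\big)^L\to0\tag{11}$$
as $d\to\infty$. Since $4m\eta\le4g^2e^{\mu^2}/m$, Lemmas 9 and 10 show that the averaged laws of the data under $\theta=1$ and $\theta=-1$ are at total variation $o(1)$, uniformly in $\gamma\le\gamma_0$.

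Suppose that some test attributes at gap $\gamma$ from at most $n$ rows, even if only under the promise of part (iii). By Lemma 8, it errs with probability at most $1/4+o(1)$ under each averaged law. The total variation is then at least $1/2-o(1)$, a contradiction. So for large $d$,
$$n^\star\ \ge\ \frac h{126}=\frac{\mu^2mg}{126\,C_1\gamma}.\tag{12}$$

In both cases below, take $m=8\lfloor d/(2\cdot10^5L)\rfloor$. For large $d$, the first three conditions of (11) then hold whenever $g\le2000s$.

For part (ii), take $L=\lceil2/\epsilon\rceil$, $g=2000s$ and $\mu^2=\epsilon\log d$. Then $4g^2e^{\mu^2}/m=O_\epsilon(d^{-\epsilon})$, so the last quantity in (11) is $O_\epsilon(1/d)$. Inequality (12) gives $n^\star\ge c_\epsilon sd\log d/\gamma$.

For part (i), the range $s\le d^{1/4}$ follows from part (ii). For $s>d^{1/4}$, take $L=\lceil\log d\rceil$, $g=\min\{s,\sqrt m/10\}$ and $\mu=1$. Then $g\ge2000$ for large $d$. Also $4g^2e^{\mu^2}/m\le e^{-2}$, so the last quantity in (11) is at most $1/d$. Finally, $mg\ge cd\min\{s,\sqrt d\}/\log^{3/2}d$. Together with A.3, this proves Theorem 1. □

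*Remark (Faithfulness).* The scale-change representation in Lemma 8 contains an exact cancellation. Assuming faithfulness would not remove the lower bounds in parts (i) and (ii). Unfaithful parameters have measure zero (Spirtes et al., 2000), and for given $d$ and $\gamma$ there are finitely many instances. Each can therefore be replaced by an arbitrarily close faithful one, keeping the coefficients common when $\theta=-1$. The bounds on the edges, the spectra and $\operatorname{fas}(M)$ all have slack.

### A.7 Proof of Corollary 4

The lower bounds follow by revealing the labels, using one switch, and setting all lag coefficients to zero.

*(a)* Put $k=\lceil(2J+2)/\pi\rceil$; we may assume $N\ge k^2$. Cut the series into $k$ blocks of length $\lfloor N/k\rfloor$, and discard the remainder. At most $J$ blocks contain both regimes; call the others *pure*. Each regime has at least $\pi k-k^2/N-J\ge J+1$ pure blocks.

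Run the two-sample test, with error $\alpha/(4k^2)$, on every ordered pair of distinct blocks. Reject if it rejects on $J+1$ pairwise disjoint pairs. With probability at least $1-\alpha/4$, the test is correct on all pairs of pure blocks. Under a scale change, every pair of pure blocks has gap zero, and any $J+1$ disjoint pairs include such a pair. If $\kappa\ge\gamma$, there are $J+1$ disjoint pairs of pure blocks from opposite regimes, and all are rejected.

*(b)* Write $x_t=\Phi_r^\top u_t+\xi_t$, where $\Phi_r=A_r(I-B_r)^{-1}$ and $\xi_t\sim N(0,\Sigma_r)$. A scale change has $\Phi_0=\Phi_1$ and $\operatorname{fas}(M)=0$. Compare the truth with the scale change that has lag matrix $\Phi_0$ and the covariances in (4). This bounds the gap by
$$C\|\Phi_0-\Phi_1\|_F^2+C\operatorname{fas}(M).$$
Under the alternative, one of the two terms is therefore at least $\gamma/2$.

*Thinning.* Within a run, $\mathbb E\|u_{t+j}\|^2\le K^2\,\mathbb E\|u_t\|^2+\operatorname{tr}\Gamma_r$. There are at most $J+1$ runs, so $\mathbb E\|u_t\|^2\le Cd$ throughout. Inside a pure block, the law of $u_{t+j}$ given the series before time $t$ is
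$$N\big(\Xi_r^ju_t,\ \Gamma_r-\Xi_r^j\Gamma_r(\Xi_r^j)^\top\big).$$
For $j\ge C$, its expected divergence from $N(0,\Gamma_r)$ is at most $Cde^{-2j/K}$.

Take $j=\lceil C\log N\rceil$, and keep every $(j+1)$th pair $(u_t,x_t)$ of each block. Since $N\ge d$, the chain rule and Pinsker's inequality show that the pairs kept from pure blocks are jointly within total variation $\alpha/2$ of independent stationary draws. We may treat them as such. Each half block then supplies $n\ge cN/\log N$ pairs.

*Testing a pair of blocks.* Regress $x_t$ on $u_t$ in each half block. The residual scatter matrix is Wishart with scale $\Sigma_r$ and $n-dp$ degrees of freedom. The test of Theorem 3 uses only such matrices, so by Proposition 2 it tells $\operatorname{fas}(M)=0$ from $\operatorname{fas}(M)\ge c\gamma$.

The estimate of $\Phi_r$ is unbiased, with covariance $\Sigma_r\otimes\Gamma_r^{-1}/(n-dp-1)$. The inner product of the two independent estimates of $\Phi_0-\Phi_1$ thus has mean $v=\|\Phi_0-\Phi_1\|_F^2$ and variance at most $Cv/n+Cd^2/n^2$. By Chebyshev's inequality, it tells $v=0$ from $v\ge c\gamma$ once $n\ge Cd/\gamma$. Reject a pair of blocks if either test rejects, and combine the pairs as in (a). □

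### A.8 Proof of Theorem 5

*Lower bound.* Use the matrix $B$ of A.5 with independent noises of unit variance. On $\mathcal G$, we have $\|B\|\le1/4$, so Assumption 1(ii) holds. If $\theta=-1$, then $b$ reaches only positive variables, and $\operatorname{cut}(B)=0$.

If $\theta=1$, take any $P$ with $a\in P$ and $b\notin P$. Either (9) applies, or at least $m/8$ edges of weight $w$ enter $a$ from outside $P$. So $\operatorname{cut}(B)\ge C_1\gamma/128\ge\gamma$ on $\mathcal G$. Lemma 9 holds for one regime with the same proof, and Lemma 10 is unchanged. Inequality (12), with the parameters chosen for $s=d$, gives the bound.

*Upper bound.* In the known order, write $\Sigma=R^\top R$ with $R^{-1}=(I-B)\Omega^{-1/2}$. Let $\tilde G$ be as in Lemma 6, with Cholesky factorization $\tilde G=H^\top H$. Outside the clipping event, the inverse Cholesky factor of a half-sample covariance is $R^{-1}H^{-1}$.

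The Cholesky map is Lipschitz on the convex set $\{I/4\preceq G\preceq9I/4\}$. Indeed, along any path in this set, $Y=\dot HH^{-1}$ is upper triangular and satisfies $Y+Y^\top=H^{-\top}\dot GH^{-1}$, while $\|Y\|_F\le\|Y+Y^\top\|_F$. So $R^{-1}H^{-1}$ is regular.

The law of $H$ is invariant under conjugation by diagonal sign matrices. Hence $\mathbb EH^{-1}$ is diagonal, with entries in $[2/3,2]$. The mean $F$ of $R^{-1}H^{-1}$ therefore satisfies $c|B_{ij}|\le|F_{ij}|\le C|B_{ij}|$ for $i\ne j$.

For each cut $P$, sum the entrywise product of the two half-sample estimates over $P^c\times P$, and take the minimum over $P$. Apply Lemma 7 to these at most $2^d$ sets, with $x=Cd$ and $k=d^2$. With probability at least $1-\alpha$, the minimum is at most $Cd^{3/2}/n$ if $\operatorname{cut}(B)=0$, and at least $c\gamma-Cd^{3/2}/n$ if $\operatorname{cut}(B)\ge\gamma$. So $n\ge Cd^{3/2}/\gamma$ suffices. □

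## B Related Work in More Detail

**Changes in causal models.** The distinction between scale and mechanism changes, as formalized by the gap $\kappa$, is taken from Anonymous (2027). The pair $(a,b)$ in A.5 is a variant of that paper's unanchored example, in which one orientation absorbs a change into the noise variances. We use a large, weakly connected network to hide whether that orientation is available. Gamella et al. (2022) characterize equivalent models inside our null hypothesis.

**Minimax theory for graphical models.** Gao et al. (2022) find optimal sample sizes for recovering Gaussian DAGs. Neykov et al. (2019) test properties of undirected graphs, including connectivity and cycles. Gangrade et al. (2017) give lower bounds for detecting structural changes in undirected models that are comparable to those for structure learning. These works separate hypotheses by a minimum edge strength. Our separation is the total divergence from the null, which many individually undetectable edges can supply.

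**Acyclicity and connectivity.** Layered instances are a standard source of lower bounds for testing acyclicity with queries (Bender & Ron, 2002; see Czumaj et al., 2026, for recent bounds). Strands that may be exchanged between layers appear in streaming lower bounds (Verbin & Yu, 2011; Assadi & N, 2021). Gu et al. (2025) study connectivity with noisy queries. Those results concern queries or memory, and do not give sample sizes for structural equation models.

**Tools.** Lemma 10 is an application of information percolation (Polyanskiy & Wu, 2018; Abbe & Boix-Adserà, 2020). The dyadic partition in A.3 follows the classical treatment of feedback arc sets in random tournaments (Fernandez de la Vega, 1983). Multiplying independent estimates to remove the bias of a squared norm is standard in covariance testing (Li & Chen, 2012).
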